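# Sharp Dimension Dependence of the Skew-Corrected Laplace Approximation under Smoothness along Rays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Katsevich (2023) adds a third-derivative correction to the mode of a posterior $\pi\propto e^{-nv}$ on $\mathbb R^d$. For $d\lesssim\sqrt n$, she shows that the result is within $O((d/\sqrt n)^3)$ posterior standard deviations of the mean. Her hypotheses bound the fourth derivative tensor of $v$ near the mode, but bound the fifth derivative only along rays from the mode. We show that under these hypotheses, with fixed constants and $d/n$ small, the worst-case error has order
$$\min\{d^{5/2}/n^{3/2},\ d^{15/8}/n^{11/8}\}.$$
The corrected mode is therefore uniformly accurate if and only if $d\ll n^{11/15}$. No estimator built from derivatives at the mode has a better rate. We also find the best asymptotic constant that is uniform in the growth exponent allowed by the hypotheses. More generally, with a bounded derivative tensor of order $k$ and a bounded derivative of order $s\ge k$ along rays, the critical dimension for approximations built at the mode is $n^{1-k/(s(k-1))}$. In particular, if the third derivative is bounded only along rays, the classical condition $d^3\ll n$ is necessary for the Laplace approximation, even among strongly log-concave posteriors.

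## 1 Introduction

Let $\pi\propto e^{-V}$, $V=nv$, be a posterior on $\mathbb R^d$ with mode $\hat m$, and write $H_V=\nabla^2V(\hat m)$. The Laplace approximation to $\pi$ is $\mathcal N(\hat m,H_V^{-1})$. To account for skew, [Katsevich, 2023a] estimates the mean $m_\pi$ by
$$\hat m+\hat L,\qquad \hat L=-\tfrac12H_V^{-1}\langle\nabla^3V(\hat m),H_V^{-1}\rangle .$$
When the constants in her assumptions are bounded and $d\lesssim\sqrt n$, her Theorem V2 gives
$$\|H_V^{1/2}(m_\pi-\hat m-\hat L)\|\lesssim(d/\sqrt n)^3.\tag{1.1}$$
We ask how far (1.1) can be improved, either by a better analysis or by using more derivatives at the mode.

**Smoothness along rays.** The answer depends on a particular feature of that paper. Its Assumption A2 bounds the operator norm of $\nabla^4v$ near the mode. Its Assumption A5, by contrast, bounds only the fifth derivative of each univariate function $t\mapsto v(\hat m+te)$. A bound of this second kind controls the size of a Taylor remainder, but not how the remainder changes from one ray to the next. In high dimension this matters, because one posterior standard deviation in a single coordinate corresponds to an angle of only $d^{-1/2}$.

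**Dimension dependence: prior work.** Both kinds of hypothesis occur in the literature. [Dehaene, 2019] and [Spokoiny, 2022] work along rays from the mode. The latter obtains a total variation (TV) bound of order $\sqrt{d^3/n}$, with $d$ an effective dimension; see also [Helin and Kretschmann, 2022] for a bound of this order. Using the full third derivative tensor in a neighborhood, [Kasprzak et al., 2022] obtains $d/\sqrt n$. The revised version of [Katsevich, 2023b] proves a matching TV lower bound. Its bound on the corrected mean still has the order (1.1), now under a bound on the full fifth derivative tensor.

The closest recent work is [Katsevich and Katsevich, 2026]. It assumes bounded Taylor coefficients at the mode and a Taylor remainder of order $2J+2$. For $d\gtrsim\log n$, it constructs an explicit sampler with TV error $O(d^{J+1}/n^J)$. It also shows that the corresponding remainder for the log normalizing constant is sharp. Its three-derivative formula for smooth expectations has error $O(d^3/n^2)$, which is again (1.1) in posterior standard deviations. We know of no earlier result quantifying the gap between the two kinds of hypothesis.

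**Main contributions.** Call a procedure *local* if it gives the same output for any two potentials that agree in some neighborhood of their common mode. Every function of the derivatives at the mode is local. This includes $\hat m+\hat L$, the skew-modal approximation of [Durante et al., 2023], and the sampler just mentioned.

**Our first contribution is the sharp form of (1.1).**

**Theorem 1.1** (Informal)**.** *Impose Assumptions A1–A5 of [Katsevich, 2023a] with fixed constants, as in Remark 2.1, and let $d/n$ be small. The worst-case value of the left side of (1.1) has order*
$$\min\Big\{\frac{d^{5/2}}{n^{3/2}},\ \frac{d^{15/8}}{n^{11/8}}\Big\},$$
*and no local estimator has a better rate. If $n^{1/5}\ll d\ll n$, the error is at most*
$$(1+o(1))\,\frac{(c_4c_5^3)^{1/4}}{15\sqrt5}\,\frac{d^{15/8}}{n^{11/8}},$$
*where $c_4,c_5$ are the fourth and fifth derivative bounds. No smaller constant is valid for all growth exponents $q$ in A5.*

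This improves (1.1) by a factor of at least $\sqrt d$. At $d=\sqrt n$, where (1.1) has order one, the worst-case error has order $n^{-7/16}$. It reaches order one at $d=n^{11/15}$.

**Our second contribution is the critical dimension for every mixture of the two kinds of smoothness.**

**Theorem 1.2** (Informal)**.** *Let $2\le k\le s$ and $s\ge3$. Consider potentials with bounded Taylor coefficients, a bounded $s$th derivative along rays and, if $k\ge3$, a bounded $k$th derivative tensor near the mode. Assume mild growth conditions and let $d/n$ be small. Local procedures can achieve vanishing worst-case TV error, or vanishing worst-case standardized mean error, if and only if*
$$d\ll n^{1-\frac{k}{s(k-1)}}.$$

The first few exponents are as follows.

| | $s=3$ | $s=4$ | $s=5$ | $s=6$ |
|---|---|---|---|---|
| $k=2$ (rays only) | 1/3 | 1/2 | 3/5 | 2/3 |
| $k=3$ | 1/2 | 5/8 | 7/10 | 3/4 |
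| $k=4$ | | 2/3 | **11/15** | 7/9 |
| $k=5$ | | | 3/4 | 19/24 |

The first column shows that $d^3\ll n$ and $d^2\ll n$ are both sharp, each under its own hypothesis. [Katsevich, 2023a] describes the passage from the former to the latter as requiring no stronger assumptions. Starting from a third derivative bound along rays, however, some strengthening is unavoidable.

The TV upper bounds in the first row are essentially known for $s=3$ and for even $s$, from the works above. Our lower bound shows that the rate $d^{J+1}/n^J$ of [Katsevich and Katsevich, 2026] is optimal among local procedures under their hypotheses. The cases $3\le k<s$ need new upper bounds as well. We also treat the covariance.

**Scope and comparison to Gaussian VI.** These are worst-case statements about fixed potentials, and we make no claim about a particular model such as logistic regression. The lower bounds do not apply to methods that inspect $v$ away from the mode. Indeed, Gaussian variational inference (VI) [Katsevich and Rigollet, 2023] remains accurate on our example at $d=n^{11/15}$; see Remark 3.1.

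**Organization.** Section 2 states the assumptions and results. Section 3 constructs the examples that give the lower bounds, and Section 4 proves the upper bounds. Three lemmas are proved in the appendices.

**Notation.** Throughout, $\delta=\sqrt{d/n}$, $\gamma=\mathcal N(0,I_d)$, $Z\sim\gamma$, and $e$ is a unit vector. A measure $\mu$ has mean $m_\mu$ and covariance $\Sigma_\mu$. Tensors carry the operator norm, which for a symmetric tensor $T$ of order $j$ equals $\sup_e|\langle T,e^{\otimes j}\rangle|$ [Banach, 1938]. If $S$ has lower order than $T$, then $\langle T,S\rangle$ denotes the partial contraction.

We fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. By the chain rule, a fixed smooth function of $(x_1/t,\|x\|^2/t^2)$ has $j$th derivative of norm $O(t^{-j})$ on $\|x\|\le3t$, uniformly in $d$. We use this for all cutoffs.

## 2 Main Results

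All errors below are affine invariant, so we take $\hat m=0$, $v(0)=0$ and $\nabla^2v(0)=I_d$. Put
$$W(y)=nv(y/\sqrt n),\qquad\rho\propto e^{-W},\qquad L=-\tfrac12\langle\nabla^3W(0),I_d\rangle .$$
The Laplace approximation to $\rho$ is $\gamma$, and the left side of (1.1) equals $\|m_\rho-L\|$.

### 2.1 Assumptions on the potential

Fix integers $2\le k\le s$ with $s\ge3$. Fix also constants $c_3,\dots,c_s,M>0$, $q\ge0$, $\kappa\in(0,1/4]$ and $\alpha\in(0,1]$. Let $\mathcal V_{k,s}$ be the class of normalized $v\in C^s(\mathbb R^d)$ satisfying the following.

**Assumption B1** (Growth)**.** We have $v(x)\ge\kappa\min(\|x\|^2,\|x\|^\alpha)$ for all $x$, and $|v(x)-\|x\|^2/2|\le M\|x\|^3$ for $\|x\|\le1$.

**Assumption B2** (Tensors)**.** We have $\|\nabla^jv(0)\|\le c_j$ for $3\le j<s$. If $k\ge3$, then also $\|\nabla^kv(x)\|\le c_k$ for $\|x\|\le4\delta$.

**Assumption B3** (Rays)**.** For all unit vectors $e$ and all $t\ge0$,
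$$|\partial_t^s\,v(te)|\le c_s\max(1,t/\delta)^q .$$

Implicit constants, and the small constants $c,\delta_0>0$, depend only on the parameters just fixed unless stated otherwise.

**Remark 2.1.** In these coordinates, Assumptions A1–A5 of [Katsevich, 2023a] consist of B2 and B3 with $(k,s)=(4,5)$, together with
$$|\partial_t^4v(te)|\le c_4\max(1,t)^q,\qquad v(x)\ge c_0\|x/r\|^{\alpha}\ \text{ for }\|x\|\ge r,$$
where $r<1$ and $4c_3r+c_4r^2\le6$. Taylor's theorem along rays gives $v\ge\|x\|^2/4$ for $\|x\|\le r$. Hence B1 holds with $M=c_3/6+c_4/24$, $\kappa=\min(c_0,1/4)$ and exponent $\min(\alpha,1)$. Thus A1–A5 define a subclass of $\mathcal V_{4,5}$. Likewise, A1–A4 define a subclass of $\mathcal V_{4,4}$.

Conversely, all our lower bounds use $C^\infty$ potentials that satisfy, on all of $\mathbb R^d$,
$$\tfrac12I_d\preceq\nabla^2v\preceq\tfrac32I_d\qquad\text{and, if }k\ge3,\qquad\|\nabla^kv\|\le c_k .$$
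They therefore belong to these subclasses whenever $\alpha\le2$ and $c_0\le r^2/4$. For such constants, our theorems for $\mathcal V_{4,5}$ and $\mathcal V_{4,4}$ hold verbatim under A1–A5 and A1–A4, respectively.

### 2.2 Worst-case errors

The error of the corrected mode is governed by a univariate extremal problem:
$$\Psi(a,b)=\sup\big\{\mathbb E\,\psi'(Z_1):\ \psi\in C^4(\mathbb R),\ \|\psi\|_\infty\le a,\ \|\psi^{(4)}\|_\infty\le b\big\}.$$
This function is nondecreasing in each argument, and $\Psi(ta,tb)=t\Psi(a,b)$ for $t>0$.

**Lemma 2.1.** *Let $\lambda=(a/b)^{1/4}$. Then $\Psi(a,b)\asymp a/\max(1,\lambda)$, with absolute constants. Moreover,*
$$\Psi(a,b)\sim\sqrt{2/\pi}\;a\quad(\lambda\to0),\qquad\Psi(a,b)\sim(512/375)^{1/4}a^{3/4}b^{1/4}\quad(\lambda\to\infty).$$

See Appendix A for the proof. Define
$$\mathcal E=\sup_{v\in\mathcal V_{4,5}}\|m_\rho-L\|,\qquad\mathcal E_{\rm loc}=\inf_{\tilde m\text{ local}}\ \sup_{v\in\mathcal V_{4,5}}\|m_\rho-\tilde m(v)\|\le\mathcal E .$$
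Local procedures may depend on $d$, $n$ and the constants of the class.

**Theorem 2.1** (Skew-corrected mode)**.**

1. *For all $d\ge1$ and $\delta\le\delta_0$,*
$$\mathcal E_{\rm loc}\asymp\mathcal E\asymp\min\{d^{5/2}n^{-3/2},\ d^{15/8}n^{-11/8}\}.$$
2. *Let $d\to\infty$ and $d/n\to0$, and put*
$$a=\frac{c_5\,d^{5/2}}{120\,n^{3/2}},\qquad b=\frac{c_4}{n}.\tag{2.1}$$
*For every $q$, we have $\limsup\mathcal E/\Psi(a,b)\le1$. For every $\varepsilon>0$ there is $q_\varepsilon$ such that $\liminf\mathcal E_{\rm loc}/\Psi(a,b)\ge1-\varepsilon$ whenever $q\ge q_\varepsilon$.*

For (2.1) we have $\lambda^8\asymp d^5/n$, so the two regimes meet at $d\asymp n^{1/5}$. The constant in Theorem 1.1 is $(512/375)^{1/4}\,120^{-3/4}=1/(15\sqrt5)$. We do not determine the exact constant for an individual $q$.

For general $(k,s)$, define an amplitude and two lengths,
$$A=n\delta^s,\qquad\ell=\sqrt n\,\delta^{s/k},\qquad\bar\ell=\max(1,\ell)\le\sqrt d,$$
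and the rates
$$\Gamma=A/\bar\ell=\min\{n\delta^s,\ \sqrt n\,\delta^{s-s/k}\},\qquad\Lambda=A/\bar\ell^{\,2}=\min\{n\delta^s,\ \delta^{s-2s/k}\}.$$

**Theorem 2.2** (Mean and TV)**.** *For all $d\ge1$ and $\delta\le\delta_0$,*
$$\inf_{\tilde m\text{ local}}\sup_{v\in\mathcal V_{k,s}}\|m_\rho-\tilde m(v)\|\asymp\Gamma,\qquad\inf_{\tilde\rho\text{ local}}\sup_{v\in\mathcal V_{k,s}}\mathrm{TV}(\rho,\tilde\rho(v))\asymp\min(1,\Gamma).$$
*Both rates are attained using only derivatives of order less than $s$ at the mode. For $s=3$ they are attained by the Laplace approximation. For $s\ge4$, every $v\in\mathcal V_{k,s}$ satisfies*
$$\|m_\rho-L\|\lesssim\Gamma+d^2/n^{3/2}.\tag{2.2}$$

Since $A/\ell\le\sqrt A$, we have $\Gamma\to0$ exactly when $A/\ell\to0$. This gives Theorem 1.2.

For $s\in\{4,5\}$ we have $\Gamma\ge A/\sqrt d\ge d^2/n^{3/2}$, so the corrected mode has the optimal rate. Part 1 of Theorem 2.1 is the case $(4,5)$. For $k\ge3$ and $s=6$, the right side of (2.2) is $O(d^2/n^{3/2})$. Thus a sixth derivative along rays is as useful to the corrected mode as the full fifth derivative tensor.

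**Theorem 2.3** (Covariance)**.** *Let $k\ge3$ and $\delta\le\delta_0$. Every $v\in\mathcal V_{k,s}$ satisfies*
$$\|\Sigma_\rho-I_d\|\lesssim\Lambda+d/n .$$
*If $d$ exceeds an absolute constant, every local estimator of $\Sigma_\rho$ has worst-case error $\gtrsim\Lambda$.*

The two bounds match for $s\le4$. Under A1–A4, the bound $d^2/n$ in Theorem V3 of [Katsevich, 2023a] therefore improves to $d/n$ and no further. For $(k,s)=(3,4)$, the rate is $\min\{d^2/n,(d/n)^{2/3}\}$.

### 2.3 Standard tools

Let $\mu\propto e^{-U}$ with $\nabla^2U\succeq\sigma I_d$ and $\sigma>0$. The Poincaré, Talagrand and log Sobolev inequalities [Bakry et al., 2014] state that
$$\mathrm{Var}_\mu\varphi\le\frac1\sigma\mathbb E_\mu\|\nabla\varphi\|^2,\qquad\frac\sigma2\mathcal W_2(\nu,\mu)^2\le\mathrm{KL}(\nu\|\mu)\le\frac1{2\sigma}\mathbb E_\nu\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|^2,\tag{2.3}$$
where $\mathcal W_2$ is the Wasserstein distance. The log Sobolev inequality is also the main tool of [Kasprzak et al., 2022].

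If in addition $\nabla U(0)=0$, integration by parts gives $\sigma\mathbb E_\mu\|Y\|^{j+2}\le(d+j)\mathbb E_\mu\|Y\|^j$. Hence $\mathbb E_\mu\|Y\|^j\lesssim d^{j/2}$ for fixed $j$ and $\sigma\ge1/2$.

If $\mu\propto\exp(-\|y\|^2/2-r(y))$ with $r\in C^2$ compactly supported, integration by parts also gives
$$\mathrm{Cov}_\mu(Y+\nabla r,\varphi)=\mathbb E_\mu\nabla\varphi,\qquad m_\mu=-\mathbb E_\mu\nabla r,\qquad\Sigma_\mu=I_d-\mathbb E_\mu\nabla^2r+\mathrm{Cov}_\mu(\nabla r).\tag{2.4}$$
The last identity follows from the first on writing $Y=(Y+\nabla r)-\nabla r$. Applying (2.3) with reference measure $\gamma$ gives
$$\mathcal W_2(\mu,\gamma)^2\le\mathbb E_\mu\|\nabla r\|^2.\tag{2.5}$$

Finally, we use the inequalities of [Kolmogorov, 1939] on $\mathbb R$:
$$\|\psi^{(j)}\|_\infty\le K_j\|\psi\|_\infty^{1-j/4}\|\psi^{(4)}\|_\infty^{j/4},\qquad j=1,2,3.\tag{2.6}$$
For $j=1$ the best constant is $K_1=(512/375)^{1/4}$. It is approached by mollified Euler splines.

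## 3 Example: An Angular Perturbation of the Gaussian

We hide a perturbation where a local procedure does not look. This is the fooling function method of numerical integration; see for example [Hinrichs et al., 2014]. Our perturbation varies quickly in angle and slowly in radius, so that B3 restricts only its height.

### 3.1 Setting

Let $g\ge0$ be smooth with compact support in $(0,3]$, and let $\psi$ be smooth and bounded. Define
$$F(y)=g\Big(\frac{\|y\|}{\sqrt d}\Big)\,\psi\Big(\frac{\sqrt d\,y_1}{\|y\|}\Big),\qquad v_F(x)=\frac{\|x\|^2}2+\frac1nF(\sqrt n\,x),$$
with $F(0)=0$. Then $d\rho\propto e^{-F}d\gamma$. The potentials $v_F$, $v_{-F}$ and $\|x\|^2/2$ agree near the origin, so a local procedure cannot distinguish them. If $\psi$ is odd, the posteriors for $F$ and $-F$ have opposite means. Every local mean estimator then errs by at least $\|m_\rho\|$ on one of the two.

The argument of $\psi$ is constant on each ray. Hence, for $j\ge3$,
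$$|\partial_t^jv_F(te)|\le\frac{\|\psi\|_\infty}{n\delta^j}|g^{(j)}(t/\delta)|,\qquad\Big|v_F(x)-\frac{\|x\|^2}2\Big|\le C_g\frac{\|\psi\|_\infty}{n\delta^3}\|x\|^3.\tag{3.1}$$

**Lemma 3.1.** *Suppose $0<\lambda\le\sqrt d$ and $\|\psi^{(i)}\|_\infty\le B\lambda^{-i}$ for $0\le i\le j$. Then*
$$\|\nabla^jF\|_\infty\le\Big(\sup_{t>0}\frac{g(t)}{t^j}\Big)\|\psi^{(j)}\|_\infty+C_{g,j}\,B\lambda^{-j}\frac{\lambda}{\sqrt d}.$$

*Proof.* Write $F=G\cdot(\psi\circ\phi)$, where $G(y)=g(\|y\|/\sqrt d)$ and $\phi(y)=\sqrt d\,y_1/\|y\|$. On the support of $G$,
$$\|\nabla^iG\|\le C_{g,i}d^{-i/2},\qquad\|\nabla^i\phi\|\le C_{g,i}d^{(1-i)/2},\qquad\|\nabla\phi\|\le\sqrt d/\|y\|.$$
Expand $\nabla^jF$ by the product and chain rules. A term containing $\psi^{(i)}$ has norm at most $C_{g,j}B\lambda^{-i}d^{-(j-i)/2}$. The only term with $i=j$ is $G\,\psi^{(j)}(\phi)\,(\nabla\phi)^{\otimes j}$. □

Let $\zeta=\|Z\|/\sqrt d$ and $\xi=Z_1/\zeta$. These variables are independent, and $F(Z)=g(\zeta)\psi(\xi)$. Thus
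$$\mathbb E\,\partial_1F(Z)=\mathbb E[Z_1F(Z)]=\mathbb E[\zeta g(\zeta)]\,\mathbb E[\xi\psi(\xi)].$$
By (2.4), $m_\rho=-\mathbb E_\rho\nabla F$. By (2.5), $\mathcal W_2(\rho,\gamma)\le\|\nabla F\|_\infty$. Therefore
$$\|m_\rho\|\ge\mathbb E[\zeta g(\zeta)]\,\mathbb E[\xi\psi(\xi)]-\|\nabla F\|_\infty\|\nabla^2F\|_\infty.\tag{3.2}$$

We have $\mathbb E\xi^2=1$ and $\mathbb E\xi^4=3d/(d+2)$. As $d\to\infty$, $\zeta\to1$ in probability. Also, the density $p_d(t)\propto(1-t^2/d)_+^{(d-3)/2}$ of $\xi$ converges pointwise to the standard normal density $p_\infty$. Scheffé's lemma then gives
$$\int(1+t^4)|p_d-p_\infty|\,dt\to0.\tag{3.3}$$

### 3.2 Lower bounds in Theorems 2.2 and 2.3

Fix $g$ supported in $[1/4,3]$ with $g=1$ on $[1/2,2]$. For a small constant $\omega>0$, take
$$\psi(t)=\omega A\tanh(t/\bar\ell).$$
Lemma 3.1 gives $\|\nabla^jF\|_\infty\le C_j\,\omega A\bar\ell^{-j}$. Since $\bar\ell\ge\ell$,
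$$\|\nabla^2v_F-I_d\|\le C\omega\delta^{s-2s/k}\le C\omega,\qquad\|\nabla^kv_F\|\le C\omega\,n^{k/2-1}A\ell^{-k}=C\omega\quad(k\ge3).$$
By (3.1), the $s$th derivative along rays is at most $C\omega$, and $|v_F-\|x\|^2/2|\le C\omega\|x\|^3$. For small $\omega$, the potentials $v_{\pm F}$ therefore lie in $\mathcal V_{k,s}$ and have the properties stated in Remark 2.1.

**Mean.** Concavity gives $\tanh(|t|/\bar\ell)\ge\tanh(|t|)/\bar\ell$. The Paley–Zygmund inequality gives $\mathbb P(\xi^2\ge1/2)\ge1/12$. Also, $\mathbb P(1/2\le\zeta\le2)$ is positive for every $d$ and tends to one. Hence, for all $d\ge1$,
$$\mathbb E[\zeta g(\zeta)]\,\mathbb E[\xi\psi(\xi)]\ge c\,\omega\Gamma,\qquad\mathbb E|F(Z)|\ge c\,\omega\Gamma.$$
By (3.2), $\|m_\rho\|\ge c\omega\Gamma-C\omega^2\Gamma$. This is $\gtrsim\Gamma$ once $\omega$ is fixed small enough.

**Total variation.** The function $F$ is odd and is nonnegative on $\{y_1>0\}$. Put $S=\mathbb E\sinh|F(Z)|\ge c\omega\Gamma$. Using $\cosh t\le1+\sinh|t|$, we get
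$$\rho(y_1<0)-\rho(y_1>0)=\frac{\mathbb E\sinh|F(Z)|}{\mathbb E\cosh F(Z)}\ge\frac S{1+S}\gtrsim\min(1,\Gamma).$$
Thus $\mathrm{TV}(\rho,\gamma)\gtrsim\min(1,\Gamma)$, and the error is already visible in the sign of one coordinate. A local procedure errs by at least $\frac12\mathrm{TV}(\rho,\gamma)$ on one of $\rho$ and $\gamma$.

**Covariance.** Take instead $\psi(t)=\omega A(1-\cos(t/\bar\ell))$. The derivative bounds are as before, so $v_F\in\mathcal V_{k,s}$. We have $0\le\psi(t)\le\omega\Lambda t^2/2$. By (3.3), as $d\to\infty$ and uniformly in $n$ and $\omega$,
$$\begin{aligned}\mathbb E\,\partial_1^2F(Z)&=\mathbb E[\zeta^2g(\zeta)]\,\mathbb E[\xi^2\psi(\xi)]-\mathbb E[g(\zeta)]\,\mathbb E[\psi(\xi)]\\&=\mathbb E\,\psi''(Z_1)+o(\omega\Lambda)=\omega\Lambda\big(e^{-1/(2\bar\ell^2)}+o(1)\big).\end{aligned}$$
This is at least $\omega\Lambda/2$ for large $d$. By (2.3)–(2.5),
$$\big|(\Sigma_\rho)_{11}-1+\mathbb E\,\partial_1^2F(Z)\big|\le\|\nabla^3F\|_\infty\|\nabla F\|_\infty+2\|\nabla^2F\|_\infty^2\le C\omega^2\Lambda^2.$$
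Since $\Lambda\le1$, a small fixed $\omega$ gives $\|\Sigma_\rho-I_d\|\gtrsim\Lambda$. Comparison with the Gaussian potential finishes the proof. □

**Remark 3.1.** Consider the tanh example with $(k,s)=(4,5)$, and let $\nu$ minimize $\mathrm{KL}(\cdot\|\rho)$ over Gaussians. Stationarity in the mean gives $m_\nu=-\mathbb E_\nu\nabla F$. By (2.3),
$$\mathcal W_2(\nu,\rho)^2\le4\,\mathrm{KL}(\nu\|\rho)\le4\,\mathrm{KL}(\gamma\|\rho)\le4\|\nabla F\|_\infty^2 .$$
Hence $\|m_\nu-m_\rho\|\le2\|\nabla F\|_\infty\|\nabla^2F\|_\infty\lesssim\delta^{5/2}\Gamma$. At $d=n^{11/15}$ this tends to zero, while the error of the corrected mode does not.

### 3.3 Lower bound in Theorem 2.1(2)

Let $(k,s)=(4,5)$, take $a,b$ from (2.1), and put $\lambda=(a/b)^{1/4}$. Then $a\asymp A$, $\lambda\asymp\ell=\sqrt d\,\delta^{1/4}$, and $\Psi(a,b)\asymp\Gamma$ by Lemma 2.1. Since $\delta\ge n^{-1/2}$, we have $\delta/\ell\le n^{-3/8}$. Hence
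$$\delta A/\ell=\Gamma\max(\delta,\delta/\ell)=o(\Gamma).\tag{3.4}$$

Fix $\eta\in(0,1/4)$. Constants in this subsection may depend on $\eta$. Let $g_0$ vanish on $[0,\eta]$ and satisfy $g_0^{(5)}(t)=120(1-\chi(t/\eta))$. Then $(t-2\eta)_+^5\le g_0(t)\le t^5$. Set
$$g(t)=g_0(t)\,\chi\big((t-1)/\eta\big).$$
We have $|g^{(5)}|\le120$ on $[0,1+\eta]$, and $g^{(5)}$ is bounded. For all sufficiently large $q$, depending only on $\eta$, it follows that
$$|g^{(5)}(t)|\le120\max(1,t)^q,\qquad\sup_{t>0}g(t)/t^4\le1+2\eta,\qquad g(1)\ge(1-2\eta)^5.$$

Mollifying and taking the odd part both preserve the constraints defining $\Psi$. We may therefore choose a smooth odd $\psi$ with
$$\|\psi\|_\infty\le a,\qquad\|\psi^{(4)}\|_\infty\le\frac b{1+3\eta},\qquad\mathbb E\,\psi'(Z_1)\ge\frac{1-\eta}{1+3\eta}\Psi(a,b).$$
By (2.6), $\|\psi^{(j)}\|_\infty\lesssim a\lambda^{-j}$ for $j\le4$.

Assumption B3 follows from (3.1), because $a/(n\delta^5)=c_5/120$. Lemma 3.1 gives
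$$\|\nabla F\|_\infty\lesssim A/\ell,\qquad\|\nabla^2F\|_\infty\lesssim\delta^{5/2},\qquad\|\nabla^4F\|_\infty\le\Big(\frac{1+2\eta}{1+3\eta}+O(\delta^{1/4})\Big)b.$$
For small $\delta$, these bounds and (3.1) give B1, B2 and the properties in Remark 2.1. Thus $v_{\pm F}\in\mathcal V_{4,5}$.

Since $\psi(0)=0$, we have $|\psi(t)|\lesssim\min(a,a|t|/\lambda)\lesssim\Gamma(1+|t|)$. By (3.3),
$$\mathbb E[\xi\psi(\xi)]=\mathbb E[Z_1\psi(Z_1)]+o(\Gamma)=\mathbb E\,\psi'(Z_1)+o(\Gamma).$$
Also $\mathbb E[\zeta g(\zeta)]\to g(1)$, and the last term of (3.2) is $o(\Gamma)$ by (3.4). Therefore
$$\liminf\frac{\mathcal E_{\rm loc}}{\Psi(a,b)}\ge\frac{(1-2\eta)^5(1-\eta)}{1+3\eta},$$
which exceeds $1-\varepsilon$ for small $\eta$. □

## 4 Proof of the Upper Bounds

When $d^2\gg n$, the measure $\rho$ can be far from $\gamma$. We therefore compare $\rho$ with a smooth non-Gaussian measure built from the Taylor polynomial of $v$.

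### 4.1 Splitting the potential

Fix $\eta\in(0,1]$ and put $\theta=\eta^2/64$. Constants, including $\delta_0$, may now depend on $\eta$. For $v\in\mathcal V_{k,s}$, define
$$\bar v(x)=\frac{\|x\|^2}2+\chi\Big(\frac{\|x\|}{r_0}\Big)\sum_{j=3}^{s-1}\frac1{j!}\langle\nabla^jv(0),x^{\otimes j}\rangle .$$
The Hessian of the second term is $O(r_0)$. Choose a constant $r_0\le1/2$ such that $\|\nabla^2\bar v-I_d\|\le\theta$ everywhere and $Mr_0\le\theta/2$. Assume $4\delta\le r_0$. Taylor's theorem along rays and B3 give
$$|v(x)-\bar v(x)|\le\frac{c_s}{s!}\|x\|^s\max(1,\|x\|/\delta)^q,\qquad\|x\|\le r_0.\tag{4.1}$$

We localize this remainder by setting
$$f=\chi_\delta\,(v-\bar v),\qquad\chi_\delta(x)=\chi\Big(\frac{\|x\|/\delta-1}{\eta}\Big).$$
The cutoff equals one for $\|x\|\le(1+\eta)\delta$ and vanishes for $\|x\|\ge(1+2\eta)\delta$. In rescaled coordinates, put
$$R(y)=n\bar v(y/\sqrt n)-\frac{\|y\|^2}2,\qquad F(y)=nf(y/\sqrt n),\qquad\rho_\tau\propto\exp\Big(-\frac{\|y\|^2}2-R-\tau F\Big)$$
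for $0\le\tau\le1$. A subscript $\tau$ on an expectation or covariance refers to $\rho_\tau$.

The measure $\rho_0$ depends only on derivatives of order less than $s$ at the mode, and $\rho_0=\gamma$ if $s=3$. The next two lemmas are proved in Appendices B and C.

**Lemma 4.1** (Smooth part)**.** *We have $\|m_{\rho_0}\|\lesssim d/\sqrt n$ and $\|\Sigma_{\rho_0}-I_d\|\lesssim d/n$. If $s\ge4$, then $\|m_{\rho_0}-L\|\lesssim d^2/n^{3/2}$.*

**Lemma 4.2** (Tails)**.** *We have $\int(1+\|y\|^2)\,|\rho-\rho_1|\,dy\lesssim Ae^{-cd}$.*

It remains to compare $\rho_0$ with $\rho_1$. The ray bound controls the height of $f$, and the tensor bound controls its $k$th derivative. Landau–Kolmogorov interpolation between the two produces the fractional exponents.

**Lemma 4.3** (Interpolation)**.** *We have $\|F\|_\infty\le(1+2\eta)^{s+q}c_sA/s!$. If $k\ge3$, then for $0\le j\le k$,*
$$\sup_{\|x\|\le3\delta}\|\nabla^j(v-\bar v)(x)\|\lesssim\delta^{s(1-j/k)},\qquad\|\nabla^jF\|_\infty\lesssim A\ell^{-j}.$$

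*Proof.* The first claim follows from (4.1). Let $w=\delta^{s/k}\le\delta$. For $\|x\|\le3\delta$, consider the function
$$t\mapsto(v-\bar v)(x+twe),\qquad0\le t\le1 .$$
It is $O(\delta^s)$ by (4.1), and its $k$th derivative is $O(w^k)=O(\delta^s)$ by B2. Its Taylor polynomial of degree $k-1$ at $t=0$ is therefore $O(\delta^s)$ on $[0,1]$. By equivalence of norms on polynomials of fixed degree, the coefficients are also $O(\delta^s)$. Thus $|\partial_e^j(v-\bar v)(x)|\lesssim\delta^sw^{-j}$.

Since $\|\nabla^j\chi_\delta\|\lesssim\delta^{-j}\le w^{-j}$, the same bound holds for $f$. Rescaling gives the claim for $F$, because $\ell=\sqrt n\,w$. □

Suppose $k\ge3$. Then $\|\nabla^2F\|_\infty\lesssim\delta^{s-2s/k}\le\delta$. For small $\delta$, every $\rho_\tau$ is therefore $\frac12$-strongly log-concave, with mode zero. Also $\|\nabla^2R(y)\|\lesssim\|y\|/\sqrt n$. Writing $r_\tau=R+\tau F$, the Poincaré inequality gives
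$$\mathrm{Var}_\tau(\partial_er_\tau)\lesssim\delta^2,\qquad\mathrm{Var}_\tau F\le\min\big(\|F\|_\infty^2,\,2\|\nabla F\|_\infty^2\big)\lesssim\Gamma^2.\tag{4.2}$$

### 4.2 Finishing the proof of Theorems 2.2 and 2.3

Take $\eta=1$. Since $\frac d{d\tau}\mathbb E_\tau F=-\mathrm{Var}_\tau F$,
$$\mathrm{KL}(\rho_1\|\rho_0)+\mathrm{KL}(\rho_0\|\rho_1)=\mathbb E_0F-\mathbb E_1F=\int_0^1\mathrm{Var}_\tau F\,d\tau .$$
For $k\ge3$ this is $O(\Gamma^2)$ by (4.2). For $k=2$ it is at most
$$\min(2\|F\|_\infty,\|F\|_\infty^2)\lesssim\min(A,A^2)=\Gamma^2 .$$
The measure $\rho_0$ is $\frac12$-strongly log-concave in all cases. Pinsker's inequality and (2.3) thus bound both $\mathrm{TV}(\rho_1,\rho_0)$ and $\|m_{\rho_1}-m_{\rho_0}\|$ by $O(\Gamma)$. Since $A\le\sqrt d\,\Gamma$, Lemma 4.2 gives
$$\mathrm{TV}(\rho,\rho_0)+\|m_\rho-m_{\rho_0}\|\lesssim\Gamma.$$
So $\tilde\rho=\rho_0$ and $\tilde m=m_{\rho_0}$ attain the rates of Theorem 2.2. Adding the last bound of Lemma 4.1 gives (2.2).

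For the covariance, let $k\ge3$. If $\ell<1$, then $\Lambda=A\le\ell^2<1$ and $d\rho_1/d\rho_0=e^{O(A)}$. The variance of any linear function then changes by a factor $e^{O(A)}$. By Lemma 4.1,
$$\|\Sigma_{\rho_1}-I_d\|\lesssim\Lambda+\delta^2 .$$

If $\ell\ge1$, apply (2.4) to $\rho_1$. Here $\Gamma\le\sqrt n\,\delta^2$, so $\|m_{\rho_1}\|\lesssim d/\sqrt n$. Consequently
$$\mathbb E_1\nabla^2R=\langle\nabla^3R(0),m_{\rho_1}\rangle+O(\mathbb E_1\|Y\|^2/n)=O(\delta^2).$$
Moreover $\|\nabla^2F\|_\infty\lesssim\Lambda$, and $\|\mathrm{Cov}_1(\nabla r_1)\|\lesssim\delta^2$ by (4.2). This gives the same bound on $\|\Sigma_{\rho_1}-I_d\|$.

Finally, $A\le d\Lambda$, so by Lemma 4.2 replacing $\rho_1$ with $\rho$ costs $O(\sqrt d\,Ae^{-cd})=O(\Lambda)$. □

### 4.3 Upper bound in Theorem 2.1(2)

Let $(k,s)=(4,5)$, fix $\eta$, and let $d\to\infty$ and $\delta\to0$. All estimates below are uniform in $v$, $e$ and $\tau$. We have
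$$d^2/n^{3/2}=A/\sqrt d=\Gamma\max(d^{-1/2},\delta^{1/4})=o(\Gamma),\qquad Ae^{-cd}=o(\Gamma).$$
Lemmas 4.1 and 4.2 therefore give
$$m_\rho-L=m_{\rho_1}-m_{\rho_0}+o(\Gamma).\tag{4.3}$$
By (2.4) and (4.2),
$$\frac d{d\tau}\,e^Tm_{\rho_\tau}=-\mathrm{Cov}_\tau(e^TY,F)=-\mathbb E_\tau\partial_eF+\mathrm{Cov}_\tau(\partial_er_\tau,F)=-\mathbb E_\tau\partial_eF+O(\delta\Gamma).\tag{4.4}$$

**Reduction to a line.** Write $Y=Y_\perp+Te$ with $Y_\perp\perp e$. Under $\rho_\tau$, the conditional law $\nu$ of $T$ given $Y_\perp=y_\perp$ has density proportional to $\exp(-t^2/2-r_\tau(y_\perp+te))$. Put $t_0=-\mathbb E_\nu\partial_er_\tau$. The derivative of the log density ratio of $\nu$ to $\mathcal N(t_0,1)$ is $-(\partial_er_\tau+t_0)$. By (2.3) and Pinsker's inequality,
$$2\,\mathrm{TV}(\nu,\mathcal N(t_0,1))\le\mathrm{Var}_\nu(\partial_er_\tau)^{1/2}.$$
By (4.2), the average of the right side over $Y_\perp$ is $O(\delta)$. Replacing each conditional law by $\mathcal N(t_0,1)$ therefore changes $\mathbb E_\tau\partial_eF$ by $O(\delta\|\nabla F\|_\infty)$. This is $o(\Gamma)$ by (3.4).

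After the replacement, the conditional expectation of $\partial_eF$ equals $\mathbb E\,\psi'(Z_1)$, where
$$\psi(t)=\tfrac12\big[F(y_\perp+(t_0+t)e)-F(y_\perp+(t_0-t)e)\big].$$

**The constraints on $\psi$.** Lemma 4.3 gives $\|\psi\|_\infty\le(1+2\eta)^{5+q}a$. For the fourth derivative, put $\beta=\partial_e^4v(0)$. On the support of $\chi_\delta$ we have $\partial_e^4\bar v=\beta$. By the product rule and Lemma 4.3,
$$\partial_e^4f=\chi_\delta\,(\partial_e^4v-\beta)+O\Big(\sum_{j=0}^3\delta^{j-4}\delta^{5(1-j/4)}\Big)=\chi_\delta\,(\partial_e^4v-\beta)+O(\delta^{1/4}).$$
The interval $[-c_4-\beta,\,c_4-\beta]$ contains zero, so it contains every value of $\chi_\delta(\partial_e^4v-\beta)$. Its length is $2c_4$. Since $n\psi^{(4)}(t)$ is half the difference of two values of $\partial_e^4f$, we get
$$\|\psi^{(4)}\|_\infty\le(1+O(\delta^{1/4}))\,b.$$

By monotonicity and homogeneity of $\Psi$, for small $\delta$ we have $|\mathbb E\,\psi'(Z_1)|\le(1+2\eta)^{5+q}\Psi(a,b)$. Now integrate (4.4) over $\tau$, take the supremum over $e$, and use (4.3) and $\Psi(a,b)\asymp\Gamma$. This gives
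$$\limsup\mathcal E/\Psi(a,b)\le(1+2\eta)^{5+q}.$$
Letting $\eta\to0$ completes the proof. □

## A Proof of Lemma 2.1

Let $\psi$ be admissible for $\Psi(a,b)$. Then $\mathbb E\,\psi'(Z_1)=\mathbb E[Z_1\psi(Z_1)]\le\sqrt{2/\pi}\,a$. By (2.6), also $\mathbb E\,\psi'(Z_1)\le K_1a/\lambda$. Conversely, put $\bar\lambda=\max(1,\lambda)$. The function $a\sin(t/\bar\lambda)$ is admissible and gives a value of at least $e^{-1/2}a/\bar\lambda$. This proves the first claim.

For fixed $N$, the function $a\tanh(Nt)$ is admissible once $\lambda$ is small enough. As $N\to\infty$, $\mathbb E[Z_1\tanh(NZ_1)]\to\sqrt{2/\pi}$. This gives the limit as $\lambda\to0$.

Since $K_1$ is the best constant in (2.6), for each $\varepsilon>0$ there is $\psi_0\in C^4$ with
$$\|\psi_0\|_\infty\le1,\qquad\|\psi_0^{(4)}\|_\infty\le1,\qquad\psi_0'(0)\ge K_1-\varepsilon .$$
The function $a\psi_0(t/\lambda)$ is admissible and has value $(a/\lambda)\,\mathbb E\,\psi_0'(Z_1/\lambda)$. By dominated convergence, the expectation tends to $\psi_0'(0)$ as $\lambda\to\infty$. □

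## B Proof of Lemma 4.1

We have $\nabla R(0)=0$, $\nabla^2R(0)=0$, and $\|\nabla^jR\|_\infty\lesssim n^{1-j/2}$ for $j=3,4,5$. Write $T_j=\nabla^jR(0)$, and let $Y\sim\rho_0$ have mean $m$ and covariance $\Sigma$.

Since $\|\nabla R(y)\|\lesssim\|y\|^2/\sqrt n$, inequality (2.5) and the moment bounds give
$$\|m\|\le\mathcal W_2(\rho_0,\gamma)\lesssim d/\sqrt n.$$
Next, $\mathbb E\nabla^2R(Y)=\langle T_3,m\rangle+O(d/n)=O(d/n)$. The Poincaré inequality gives $\|\mathrm{Cov}(\nabla R(Y))\|\lesssim d/n$. By (2.4), $\|\Sigma-I_d\|\lesssim d/n$.

Now let $s\ge4$, so that $L=-\frac12\langle T_3,I_d\rangle$. A Taylor expansion in $m=-\mathbb E\nabla R(Y)$ gives
$$m-L=-\tfrac12\langle T_3,\Sigma-I_d\rangle-\tfrac12\langle T_3,m^{\otimes2}\rangle-\tfrac16\mathbb E\langle T_4,Y^{\otimes3}\rangle+O(d^2/n^{3/2}).$$
By diagonalizing $\Sigma-I_d$, the first term has norm at most $d\,\|T_3\|\,\|\Sigma-I_d\|\lesssim d^2/n^{3/2}$. The second has norm at most $\|T_3\|\|m\|^2\lesssim d^2/n^{3/2}$.

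For the third, note that $\mathbb E\langle T_4,Z^{\otimes3}\rangle=0$. Couple $Y$ and $Z$ optimally for $\mathcal W_2$. Then Cauchy–Schwarz gives
$$\|\mathbb E\langle T_4,Y^{\otimes3}\rangle\|\lesssim\frac1n\,\mathbb E\big[\|Y-Z\|(\|Y\|^2+\|Z\|^2)\big]\lesssim\frac1n\cdot\frac d{\sqrt n}\cdot d.\qquad\square$$

## C Proof of Lemma 4.2

Let $W_1=\|y\|^2/2+R+F$. By the choice of $r_0$, the function $W$ lies between $(1-\theta)\|y\|^2/2$ and $(1+\theta)\|y\|^2/2$ for $\|y\|\le r_0\sqrt n$. The same bounds hold for $W_1$ everywhere, since $\bar v+f=(1-\chi_\delta)\bar v+\chi_\delta v$. In particular,
$$N_1:=\int e^{-W_1}\,dy\ge\Big(\frac{2\pi}{1+\theta}\Big)^{d/2}.$$
We first bound
$$D=N_1^{-1}\int(1+\|y\|^2)\,|e^{-W}-e^{-W_1}|\,dy.$$
The integrand vanishes for $\|y\|\le(1+\eta)\sqrt d$.

**Intermediate region.** We have $(1+\eta)\sqrt{1-\theta}\ge1+\eta/2$. Gaussian concentration gives $\mathbb P(\|Z\|\ge(1+\eta/2)\sqrt d)\le e^{-\eta^2d/8}$. For fixed $j\ge0$, a change of variables and Cauchy–Schwarz yield
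$$N_1^{-1}\int_{\|y\|\ge(1+\eta)\sqrt d}\Big(\frac{\|y\|}{\sqrt d}\Big)^je^{-(1-\theta)\|y\|^2/2}\,dy\lesssim\Big(\frac{1+\theta}{1-\theta}\Big)^{d/2}e^{-\eta^2d/16}\le e^{-\eta^2d/32}.\tag{C.1}$$
On the region $(1+\eta)\sqrt d\le\|y\|\le r_0\sqrt n$, inequality (4.1) gives
$$|e^{-W}-e^{-W_1}|\lesssim A\,(\|y\|/\sqrt d)^{s+q}\,e^{-(1-\theta)\|y\|^2/2}.$$
This region therefore contributes $O(Ad\,e^{-\eta^2d/32})$ to $D$.

**Far region.** Write $\|y\|=r_0\sqrt n\,t$ with $t\ge1$, and put $\kappa'=\kappa r_0^2$. By B1 and the lower bound on $W_1$, both $W$ and $W_1$ are at least
$$\kappa'nt^\alpha\ge\kappa'n(1+\alpha\log t).$$
The unit ball has volume at most $(2\pi e/d)^{d/2}$, and $N_1\ge\pi^{d/2}$. In polar coordinates, the contribution to $D$ is at most
$$4nd\,(2e/\delta^2)^{d/2}\,e^{-\kappa'n}\int_1^\infty t^{d+1-\alpha\kappa'n}\,dt.$$
For small $\delta$, the integral is at most one and $(2e/\delta^2)^{d/2}\le e^{\kappa'n/2}$. Since $A\ge n^{1-s/2}$ and $d\le n$, the contribution is $O(Ae^{-cd})$.

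**Normalization.** We have shown that $D\lesssim Ae^{-cd}=\delta^{s-2}de^{-cd}$. For small $\delta$ this gives $D\le1/2$, and hence $\int e^{-W}\ge N_1/2$. It follows that
$$\int(1+\|y\|^2)|\rho-\rho_1|\,dy\le2D+2D\,\mathbb E_1(1+\|Y\|^2).$$
By (C.1), $\mathbb E_1\|Y\|^2\lesssim d$. Decreasing $c$ absorbs this factor. □
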